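# On the Convergence of Tsetlin Machines for the AND and the OR Operators via One Distance Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Tsetlin Machine (TM) learns propositional formulas with teams of finite automata. Jiao, Zhang and Granmo showed that a TM with $m$ clauses and voting target $T\le\lfloor m/2\rfloor$ almost surely learns the OR operator from noise-free samples. Their argument rests on an enumeration of transition diagrams. This article gives a short, self-contained proof. One weighted distance to a fixed solution is defined, and two cases show that training can always lower it until the operator has been learnt. The same lemma settles AND, XOR, and every other Boolean operator for which there are enough clauses.

## 1 Introduction

The Tsetlin Machine (TM) [1] is a classifier whose output is a vote among conjunctive clauses. Whether a literal belongs to a clause is decided by a Tsetlin Automaton (TA) [2], a bounded counter driven by random feedback. Each update is elementary, but the automata are coupled. The feedback to a TA depends on the value of its clause, and the chance that a clause receives feedback depends on the total vote.

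Convergence was first studied one operator at a time. The IDENTITY and NOT operators are treated in [3], and XOR in [4]. Jiao, Zhang and Granmo [5] treat AND and OR, and their main theorem is that OR is learnt almost surely when $T\le\lfloor m/2\rfloor$. Belaid et al. [6] handle conjunctions of any length for a modified learning rule that decouples the literals. More recently, Zhang, Jiao and Granmo [7] present the AND and OR results with extensions to noise and to $k$ bits. I have been able to consult only the abstract of [7], so the comparison below is with [5].

The proof in [5] has three stages. It first freezes some automata and enumerates the transitions of the others, for each sub-pattern of OR, drawing on the diagrams for AND and on those of [4]. It then examines mixtures of sub-patterns. Finally, it finds the absorbing states by counting the sub-patterns whose vote has reached $T$, and infers that absorption occurs.

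**Paper Contributions.** This article replaces all three stages with one lemma that has two cases, one for each type of feedback. No earlier convergence result is used. The lemma also constructs a path from every configuration to an absorbing one. The final inference in [5] needs such a path but does not exhibit it.

Measuring progress against a fixed solution unknown to the algorithm is an old idea. I take it from the perceptron convergence proof [8] and from Papadimitriou's random walk for 2-SAT [9]. A different link between perceptrons and weighted TMs is studied in [10]. What is specific to the present proof is the choice of weights, under which Type II Feedback is progress even when it moves some automata the wrong way.

**Paper Organization.** Section 2 fixes the model and Section 3 proves the lemma. Section 4 applies it to AND. Section 5, which is independent of Section 4, proves the main theorem for OR and then turns to XOR. Section 6 concludes.

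## 2 Brief Review of the TM

The model is that of [5], in which all clauses have positive polarity.

### 2.1 Clauses and Votes

An input $\mathbf X=(x_1,\dots,x_o)\in\{0,1\}^o$ has $2o$ literals $x_k,\neg x_k$, exactly $o$ of which are false. The TM has $m\ge1$ clauses. For each clause $j$ and literal $\ell$ there is a TA with state

$$a_{j\ell}\in\{0,1,\dots,2N-1\},\qquad N\ge1 .$$

The literal is *included* in the clause if $a_{j\ell}\le N-1$, and *excluded* otherwise. The array $a=(a_{j\ell})$ is the *configuration* of the TM.

The clause value $C_j(\mathbf X)$ is $1$ if all included literals are true at $\mathbf X$, and $0$ otherwise. The vote is

$$f(\mathbf X)=\sum_{j=1}^m C_j(\mathbf X).$$

In testing, a clause with no included literal counts as $0$ instead of $1$, and the TM outputs $1$ exactly when the vote reaches a threshold $Th$.

### 2.2 The Training Process

The hyper-parameters are $T>0$ and $s>1$. Samples $(\mathbf X,y)$ are drawn independently from a fixed distribution. Every input has positive probability, and $y$ is the value at $\mathbf X$ of the operator to be learnt. An input is *positive* if its label is $1$ and *negative* otherwise.

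Given a sample, each clause is selected for feedback with probability

$$u_1=\frac{T-\min(T,f(\mathbf X))}{2T}\ \text{ if } y=1,\qquad u_2=\frac{T+\min(T,f(\mathbf X))}{2T}\ \text{ if } y=0 .$$

Thus $u_1>0$ exactly when $f(\mathbf X)<T$, while $u_2>0$ always. Clauses that are not selected do not change.

A TA moves *left* when its state decreases by one (towards Include) and *right* when it increases by one (towards Exclude). A move beyond either end leaves the state unchanged. In these terms, the reward and penalty tables of [1], [5] prescribe the following for the TA of literal $\ell$ in a selected clause $j$.

- **Type I Feedback ($y=1$).** If $C_j(\mathbf X)=1$ and $\ell$ is true, the TA moves left with probability $(s-1)/s$. In every other situation it moves right with probability $1/s$. With the remaining probability, which is always positive, it stays.
- **Type II Feedback ($y=0$).** If $C_j(\mathbf X)=1$ and $\ell$ is false, the TA moves left. Otherwise it stays.

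Clause values are computed before the update, and the random choices for different clauses and TAs are independent. The configuration is therefore a finite Markov chain. Its initial value is arbitrary.

## 3 Convergence Analysis for a General Operator

For $h>0$, call a list of $m$ clauses **$h$-correct** if its vote is at least $h$ on every positive input and $0$ on every negative input. A configuration is $h$-correct if its clauses are.

**Lemma 1.** *Let $0<h\le T$, and suppose that some list of clauses $D_1,\dots,D_m$ is $h$-correct. Then, from any initial configuration, the TM almost surely reaches an $h$-correct configuration.*

**Proof.** Regard each $D_j$ as a set of literals, and define the non-negative integer

$$\Phi(a)=\sum_{j=1}^m\Bigg(o\sum_{\ell\in D_j}a_{j\ell}\;+\sum_{\ell\notin D_j}\big(2N-1-a_{j\ell}\big)\Bigg).$$

This adds up the distances of the TAs from the ends prescribed by the $D_j$, with weight $o$ for the literals of $D_j$ and weight $1$ for the others. The claim is that *if $a$ is not $h$-correct, then the next training step lowers $\Phi$ with positive probability.* There are two ways in which $a$ can fail to be $h$-correct.

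**Case 1: $f(\mathbf X)<h$ for a positive input $\mathbf X$.** At least $h$ of the $D_j$ are true at $\mathbf X$, so some $j$ has $D_j(\mathbf X)=1$ and $C_j(\mathbf X)=0$. Hence $C_j$ includes a literal $\ell$ that is false at $\mathbf X$, and this literal cannot belong to $D_j$. Since $f(\mathbf X)<T$, we have $u_1>0$. So with positive probability the sample is $\mathbf X$, clause $j$ is selected, the TA of $\ell$ in that clause moves right, and all other TAs stay. The state $a_{j\ell}\le N-1$ then increases by one, and $\Phi$ falls by $1$.

**Case 2: $f(\mathbf X)>0$ for a negative input $\mathbf X$.** With positive probability the sample is $\mathbf X$ and all clauses are selected. Those with $C_j(\mathbf X)=0$ do not change. If $C_j(\mathbf X)=1$, the $o$ literals false at $\mathbf X$ are all excluded from $C_j$. Their states, which are at least $N$, decrease by one, and the other TAs of the clause stay. At least one of these $o$ literals belongs to $D_j$, because $D_j(\mathbf X)=0$. So the $j$-th term of $\Phi$ changes by at most $-o+(o-1)=-1$. There is at least one such $j$, so $\Phi$ falls.

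This proves the claim. Let $K$ be the maximum of $\Phi$, and let $\delta$ be the smallest positive transition probability of the chain. As $\Phi$ can fall at most $K$ times in a row, every configuration leads to an $h$-correct one within $K$ steps with probability at least $\delta^K$. By the Markov property, the probability of meeting no $h$-correct configuration in $nK$ steps is at most $(1-\delta^K)^n$, which tends to $0$. $\blacksquare$

## 4 Convergence Analysis for the AND Operator

Let $o=2$ and $y=x_1\wedge x_2$. As in [5], the TM has a single clause.

**Proposition 1.** *For every $T>0$, almost surely the clause becomes $x_1\wedge x_2$ after finitely many steps and remains so.*

**Proof.** Apply Lemma 1 with $D_1=x_1\wedge x_2$ and $h=\min(1,T)$. Almost surely the TM reaches a clause that is true at $(1,1)$ only, and the only such clause is $x_1\wedge x_2$. From then on, negative samples have no effect. The sample $(1,1)$ can move the TAs of $x_1,x_2$ only left and those of $\neg x_1,\neg x_2$ only right, so the clause is preserved. $\blacksquare$

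## 5 Convergence Analysis for the OR Operator

Let $o=2$ and $y=x_1\vee x_2$, so that $(0,0)$ is the only negative input.

### 5.1 Ability to Learn the OR Operator

The following is Theorem 1 of [5], with its conclusion written out.

**Theorem 1.** *Let $T\le\lfloor m/2\rfloor$. From any initial configuration, the TM is almost surely absorbed, after finitely many steps, in a configuration with*

$$f(0,0)=0,\qquad f(0,1)\ge T,\quad f(1,0)\ge T,\quad f(1,1)\ge T .$$

*From then on its test output is $x_1\vee x_2$, for every threshold $0<Th\le T$.*

**Proof.** Take $D_j=x_1$ for $j\le\lfloor m/2\rfloor$ and $D_j=x_2$ for the other $j$. This list is $T$-correct, so by Lemma 1 the TM almost surely reaches a $T$-correct configuration.

Such a configuration is absorbing. On positive inputs $u_1=0$, and on a negative input every clause is $0$, so Type II Feedback moves nothing. No clause is empty, since an empty clause would be $1$ on a negative input. Hence the test vote equals $f$. $\blacksquare$

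As an example of how the weights work, consider a clause with $D_j=x_1$ that is wrongly true at $(0,0)$. Type II Feedback pushes both $x_1$ and $x_2$ towards Include. The first move is wanted and the second is not, so an unweighted distance would not change. In $\Phi$ the net change is $-2+1=-1$.

**Remark 1.** The proof needs only that $\Phi$ *can* fall. It may also rise during training, and the TM need not end at the list $D_1,\dots,D_m$. For instance, with $m=2$ and $T=1$ the clauses $x_1$ and $\neg x_1\wedge x_2$ are absorbing too.

**Remark 2.** The standing assumption $s>1$ cannot be dropped. Take $s=1$ and $N=1$, and start with empty clauses. An empty clause can change only into $x_1\wedge x_2$, and $x_1\wedge x_2$ can change only into the empty clause. The test vote at $(1,0)$ is then always $0$.

### 5.2 The Role of $T$

In [5] the absorbing states are also described, and the bound on $T$ is noted to be necessary for absorption. Neither fact was needed above, but both follow quickly.

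**Proposition 2.** *For OR, the absorbing configurations are exactly the $T$-correct ones. They exist if and only if $T\le\lfloor m/2\rfloor$.*

**Proof.** The proof of Theorem 1 shows that $T$-correct configurations are absorbing, and that they exist when $T\le\lfloor m/2\rfloor$.

Conversely, let $a$ be absorbing. No clause is empty, since the sample $(0,0)$ could move the TAs of an empty clause. No literal is true at both $(1,0)$ and $(0,1)$, so no clause is true at both. One of these two inputs, say $\mathbf X$, therefore has $f(\mathbf X)\le\lfloor m/2\rfloor<m$. Some clause is false at $\mathbf X$, and the TA of one of its included literals could move right if $u_1>0$. Hence $u_1=0$, which gives $T\le f(\mathbf X)\le\lfloor m/2\rfloor$. Theorem 1, started at $a$, now shows that $a$ is $T$-correct. $\blacksquare$

### 5.3 The XOR Operator and Beyond

**Corollary 1.** *Suppose that a non-constant operator on $o$ bits is a disjunction of $r$ conjunctions of literals, and that $T\le\lfloor m/r\rfloor$. Then the TM is almost surely absorbed in a $T$-correct configuration, which computes the operator for every threshold $0<Th\le T$.*

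**Proof.** Choose $D_1,\dots,D_m$ among the $r$ conjunctions, using each at least $\lfloor m/r\rfloor$ times. This list is $T$-correct, and the rest of the proof of Theorem 1 applies unchanged. $\blacksquare$

Since XOR is $(x_1\wedge\neg x_2)\vee(\neg x_1\wedge x_2)$, the case $r=2$ recovers the convergence theorem of [4] for integer $T\le m/2$. The case $r=1$ covers conjunctions of any length, with or without irrelevant variables. Results for $k$ bits and for irrelevant variables also appear in [7], so no priority is claimed for these statements.

## 6 Conclusions

The almost sure convergence of the TM for OR follows from two observations about a fixed solution. If a positive input lacks votes, Type I Feedback can move one unwanted literal towards Exclude. If a negative input receives a vote, Type II Feedback moves at least one wanted literal towards Include. A single weighted distance counts both as progress, for any operator that the clauses can represent. The resulting bound on the absorption time is geometric but very weak, and the argument does not address practical rates or noisy labels.

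## References

[1] O.-C. Granmo, "The Tsetlin Machine – A game theoretic bandit driven approach to optimal pattern recognition with propositional logic," arXiv:1804.01508, 2018.

[2] M. L. Tsetlin, "On behaviour of finite automata in random medium," *Avtomatika i Telemekhanika*, vol. 22, no. 10, pp. 1345–1354, 1961.

[3] X. Zhang, L. Jiao, O.-C. Granmo, and M. Goodwin, "On the convergence of Tsetlin Machines for the IDENTITY- and NOT operators," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 44, no. 10, pp. 6345–6359, 2022.

[4] L. Jiao, X. Zhang, O.-C. Granmo, and K. D. Abeyrathna, "On the convergence of Tsetlin Machines for the XOR operator," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 45, no. 5, pp. 6072–6085, 2023.

[5] L. Jiao, X. Zhang, and O.-C. Granmo, "On the convergence of Tsetlin Machines for the AND and the OR operators," arXiv:2109.09488, 2021.

[6] M.-B. Belaid, J. Sharma, L. Jiao, O.-C. Granmo, P.-A. Andersen, and A. Yazidi, "Generalized convergence analysis of Tsetlin automaton based algorithms: A probabilistic approach to concept learning," in *Proc. AAAI*, 2025, pp. 15524–15531.

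[7] X. Zhang, L. Jiao, and O.-C. Granmo, "Convergence analysis of Tsetlin Machines under noise-free and noisy training conditions: From 2 bits to $k$ bits," in *Proc. ICLR*, 2026.

[8] A. B. J. Novikoff, "On convergence proofs on perceptrons," in *Proc. Symposium on the Mathematical Theory of Automata*, 1962, pp. 615–622.

[9] C. H. Papadimitriou, "On selecting a satisfying truth assignment," in *Proc. 32nd IEEE Symposium on Foundations of Computer Science*, 1991, pp. 163–169.

[10] J. Sharma, O.-C. Granmo, and L. Jiao, "On the equivalence of the weighted Tsetlin Machine and the perceptron," arXiv:2212.13634.
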